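# Distributed Detection of Clusters of Arbitrary Size by Random Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A distributed clustering algorithm has to find the communities of a network whose nodes see only their neighbours. Manghiuc (SIROCCO 2021) proved that, under a spectral gap assumption, $O(\log n/\lambda_{k+1})$ rounds and $\widetilde O(n^2/\lambda_{k+1})$ words suffice to recover almost all of every cluster, however unbalanced the sizes are, and to recover small clusters exactly.

We give a short, self-contained proof of this theorem. Every node draws a random threshold, and then adopts the identifier of the node with the smallest threshold among those whose diffusion reaches it above that threshold. This one rule serves all cluster sizes. The proof needs no size estimation, no structure theorem for eigenvectors and no sparsification. It also lowers the required gap from $\omega(k^4\log^3 n)$ to $\omega(k\log^3 n)$.

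**Keywords:** Distributed computing · Graph clustering · Random walks

## 1 Introduction

Graph clustering asks for a partition of a graph into well-connected parts with few edges between them. When the graph is itself a communication network, a natural method is to let mass diffuse from a few nodes and to see where it settles. A unit of mass started in a cluster $S$ typically leaves about $1/|S|$ at each node of $S$. The difficulty with unbalanced clusters is that a node does not know $|S|$, and so cannot tell whether the amount it has received is significant. We show that the node never needs to find out.

We use the model of Manghiuc [7]. The network $G=(V,E)$ is a simple, unweighted, $d$-regular graph with $n$ nodes and $m$ edges, and its nodes carry distinct identifiers $\mathsf{ID}(v)$ of $O(\log n)$ bits. Communication proceeds in synchronous rounds, in each of which a node may broadcast one message to its neighbours. The message complexity is the total number of words sent, where a broadcast is charged once per recipient. At the end, every node $u$ outputs a label $L(u)$. As in [7], the nodes know $n$ approximately and are given the number of rounds $T=\Theta(\log n/\lambda_{k+1})$.

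**Structure of Clusters.** For a nonempty $S\subseteq V$, write $\partial(S)$ for the set of edges leaving $S$, and $\phi_G(S)\triangleq|\partial(S)|/(d|S|)$ for its conductance. Let $0=\lambda_1\le\dots\le\lambda_n\le2$ be the eigenvalues of $\mathcal L_G\triangleq I-A_G/d$, where $A_G$ is the adjacency matrix. Following [8], put

$$\rho(k)\triangleq\min_{\text{partitions }S_1,\dots,S_k}\ \max_{1\le j\le k}\phi_G(S_j),\qquad \Upsilon_G(k)\triangleq\frac{\lambda_{k+1}}{\rho(k)}.$$

We fix any partition $S_1,\dots,S_k$ attaining the minimum and call its parts the *optimal clusters*. A lower bound on $\Upsilon_G(k)$ is understood to include $\lambda_{k+1}>0$, with $\Upsilon_G(k)=\infty$ if $\rho(k)=0$.

**Our Result.** We prove the following theorem.

**Theorem 1 (Main Result).** *Suppose that a $d$-regular network $G$ on $n$ nodes has optimal clusters $S_1,\dots,S_k$ and satisfies $\Upsilon_G(k)=\omega(k\log^3 n)$. Then Algorithm 1 below stops after $T=O(\log n/\lambda_{k+1})$ rounds and has the following properties.*

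1. *In every execution, each cluster $S_j$ with $|S_j|\le\log n$ contains a node $v$ such that all nodes of $S_j$ output $\mathsf{ID}(v)$.*
2. *With probability at least $0.9$, each of the $k$ clusters $S_j$ contains a node $v$ such that all but $o(|S_j|)$ nodes of $S_j$ output $\mathsf{ID}(v)$.*
3. *With probability at least $0.9$, the message complexity is $O(n^2\log^2 n/\lambda_{k+1})$.*

Theorem 1 of [7] asserts that an algorithm with these guarantees exists when $\Upsilon_G(k)=\omega(k^4\log^3 n)$, with an unspecified power of $\log n$ in the third statement. It therefore follows from Theorem 1. Our algorithm differs from that of [7], and the proof is simpler in four places.

First, in [7] each node estimates the size of its cluster, and the analysis controls the wrong estimates at every scale. Random thresholds remove this step, together with the later flooding phase. Second, the diffusion is analysed in [7] by matching eigenvectors with indicator vectors of clusters, using results from [8, 11]. We only expand a sum of squares (Lemma 2). Third, small clusters need no procedure of their own. In fact the gap assumption, ours or that of [7], forces a cluster of at most $\log n$ nodes to have no outgoing edge (Lemma 3). Fourth, the message bound in [7] relies on the sparsifier of [11]. We observe instead that every cluster has at least $d/2$ nodes, so that $O((n/d)\log n)$ diffusions suffice.

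**Related Work.** Apart from [7], the closest work is that of Sun and Zanetti [11], whose pattern of seeding, averaging and labelling we keep. Their nodes select the first seed whose mass passes a fixed threshold, set from a known lower bound on the cluster volumes. Our change is to give each seed its own random threshold, and to order the seeds by these thresholds.

Macgregor and Sun [6] gave a shorter proof of the structure theorem of Peng et al. [8], which concerns only the second of the four points above. Clusters of arbitrary size are also treated by Sinop [9] in the centralised setting, and by Kapralov and Kochetkova [5] in the sublinear query model. We know of no earlier proof of the distributed theorem other than the one in [7].

Several of our ingredients are borrowed. Representing a set by its element of least random rank, which is about the reciprocal of the size of the set, is the idea behind Cohen's sketches [3]. Comparing weights with independent uniform numbers is familiar from priority sampling [4]. The first half of Lemma 2 is a form of the escaping mass bound of Spielman and Teng [10, Proposition 2.5]. The second half uses the standard link between collision probabilities and the trace of a power of the walk matrix, as in [1]. We prove both halves in full.

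**Notation.** We abbreviate $\rho=\rho(k)$ and $\Upsilon=\Upsilon_G(k)$, and write $\mathbf 1_S$ for the indicator vector of $S$. Logarithms have base 2, and asymptotic statements refer to $n\to\infty$. The lazy walk matrix $P\triangleq I-\mathcal L_G/2$ is symmetric and stochastic, with eigenvalues $1-\lambda_i/2\in[0,1]$. We denote the entries of its $T$-th power $P^T$ by $p(u,v)$.

## 2 Algorithm Description

The nodes share two integers $\ell$ and $T$ with

$$\log n\le\ell=O(\log n),\qquad \frac{2\ell}{\lambda_{k+1}}\le T=O\!\left(\frac{\log n}{\lambda_{k+1}}\right).\tag{1}$$

The algorithm has three phases, of which only the second involves communication.

**Seeding Phase:** Each node $v$ independently draws a *threshold* $t_v$ uniformly from $(0,\frac1{4\ell}]$. It becomes *active* if $t_v\le1/d$.

**Averaging Phase:** Each active node $v$ starts a diffusion from $x_0^v=\mathbf 1_{\{v\}}$. In round $i$, every node $u$ computes

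$$x_i^v(u)=\frac12\,x_{i-1}^v(u)+\frac1{2d}\sum_{\{u,w\}\in E}x_{i-1}^v(w).\tag{2}$$

Only nonzero values are stored and sent, each accompanied by $\mathsf{ID}(v)$ and $t_v$. Since (2) says $x_i^v=Px_{i-1}^v$, the phase ends with $x_T^v(u)=p(u,v)$.

**Labelling Phase:** An active node $v$ is a *candidate* for $u$ if $p(u,v)\ge t_v$. Node $u$ outputs the identifier of its candidate with the smallest threshold. Ties between thresholds are always broken by identifier.

---

**Algorithm 1.** `Cluster`$(u,\ell,T)$

1. Draw $t_u$ uniformly from $(0,\frac1{4\ell}]$.
2. If $t_u\le1/d$, set $x_0^u(u)=1$. All values not set or received are $0$.
3. For $i=1,\dots,T$:
   - broadcast $(\mathsf{ID}(v),t_v,x_{i-1}^v(u))$ for every $v$ with $x_{i-1}^v(u)>0$;
   - compute the values $x_i^v(u)$ by (2).
4. Among the nodes $v$ with $x_T^v(u)\ge t_v$, take the one with the smallest $t_v$ and return $L(u)=\mathsf{ID}(v)$. If there is none, return $L(u)=\mathsf{ID}(u)$.

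---

The intuition is as follows. The smallest threshold in a cluster $S$ is about $1/(4\ell|S|)$, somewhat below the mass $1/|S|$ that a diffusion leaves at a typical node of $S$. The threshold thus has the right scale, although no node knows $|S|$. A node $v$ outside $S$ becomes a candidate for $u\in S$ with probability at most $4\ell\,p(u,v)$. Summed over $v$, this is $4\ell$ times the probability that a walk from $u$ ends outside $S$, whatever the sizes of the other clusters are.

## 3 Analysis of the Algorithm

All errors will be expressed through the parameter

$$\varepsilon\triangleq kT\rho+\frac1n=O\!\left(\frac{k\log n}{\Upsilon}+\frac1n\right)=o\!\left(\frac1{\log^2n}\right).$$

We take $n$ large enough that

$$\rho\le\varepsilon\le\frac1{4\ell^2}.\tag{3}$$

Subsect. 3.1 bounds the errors of the diffusion, and Subsect. 3.2 records two facts about cluster sizes. We analyse the labels in Subsect. 3.3 and deduce Theorem 1 in Subsect. 3.4.

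### 3.1 Analysis of the Averaging Phase

For each cluster we measure the mass that escapes, and the deviation from uniform of the mass that stays:

$$a_j\triangleq\frac1{|S_j|}\sum_{u\in S_j}\sum_{v\notin S_j}p(u,v),\qquad b_j\triangleq\sum_{u,v\in S_j}\left(p(u,v)-\frac1{|S_j|}\right)^2.$$

**Lemma 2.** *We have $\sum_j a_j\le\varepsilon/2$ and $\sum_j b_j\le\varepsilon$.*

*Proof.* Bernoulli's inequality gives $(1-\lambda_i/2)^T\ge1-T\lambda_i/2$ for every $i$, that is, $P^T\succeq I-\frac T2\mathcal L_G$. The rows of $P^T$ sum to $1$, and $\langle\mathbf 1_S,\mathcal L_G\mathbf 1_S\rangle=|\partial(S)|/d$ for every $S$. Hence

$$1-a_j=\frac{\langle\mathbf 1_{S_j},P^T\mathbf 1_{S_j}\rangle}{|S_j|}\ge1-\frac T2\,\phi_G(S_j).$$

So $a_j\le T\rho/2$, which proves the first claim. Expanding the square in $b_j$ gives

$$b_j=\sum_{u,v\in S_j}p(u,v)^2-2(1-a_j)+1\le\sum_{u,v\in S_j}p(u,v)^2-1+T\rho.\tag{4}$$

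The squared entries of a symmetric matrix have the same sum as its squared eigenvalues. By (1), therefore,

$$\sum_{u,v\in V}p(u,v)^2=\sum_{i=1}^n\left(1-\frac{\lambda_i}2\right)^{2T}\le k+n\,\mathrm e^{-T\lambda_{k+1}}\le k+\frac1n.$$

Summing (4) over $j$ yields $\sum_j b_j\le(k+1/n)-k+kT\rho=\varepsilon$. □

### 3.2 Bounding the Cluster Size

**Lemma 3.** *Every cluster $S$ satisfies $|S|\ge d/2$. If $|S|\le\ell$, then no edge leaves $S$.*

*Proof.* A node has at most $|S|$ neighbours in $S$, and $\rho\le1/2$ by (3). Summing degrees over $S$ gives

$$d|S|\le|S|^2+|\partial(S)|\le|S|^2+\frac{d|S|}2,$$

so $d\le2|S|$. If $|S|\le\ell$, then $|\partial(S)|\le\rho\,d|S|\le2\rho\ell^2\le1/2$ by (3), and so the integer $|\partial(S)|$ is zero. □

### 3.3 Analysis of the Labelling Phase

Let $s_j$ be the node of $S_j$ with the smallest threshold. We call $u\in S_j$ *correct* if $L(u)=\mathsf{ID}(s_j)$. Both clustering guarantees come from the same criterion.

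**Lemma 4.** *A node $u\in S_j$ is correct whenever the following three conditions hold:*

- (A) $t_{s_j}\le\frac1{2|S_j|}$;
- (B) $p(u,s_j)\ge\frac1{2|S_j|}$;
- (C) $p(u,v)<t_v$ *for every* $v\notin S_j$.

*Proof.* By (A) and Lemma 3 we have $t_{s_j}\le1/d$, so $s_j$ is active. By (A) and (B), it is a candidate for $u$. By (C), all candidates for $u$ lie in $S_j$, where $s_j$ has the smallest threshold. □

In a small cluster, the three conditions hold for every choice of thresholds.

**Lemma 5.** *If $|S_j|\le\ell$, then every node $u\in S_j$ is correct in every execution.*

*Proof.* Condition (A) holds because all thresholds are at most $1/(4\ell)$. Condition (B) holds because, by Lemma 2 and (3),

$$\left|p(u,s_j)-\frac1{|S_j|}\right|\le\sqrt{b_j}\le\frac1{2\ell}\le\frac1{2|S_j|}.$$

By Lemma 3 no edge leaves $S_j$. Hence $p(u,v)=0<t_v$ for all $v\notin S_j$, which is (C). □

In a cluster of any size, each condition fails only rarely.

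**Lemma 6.** *Let $F_j$ be the fraction of the nodes of $S_j$ that are not correct. Then $\mathbf E\big[\sum_j F_j\big]\le(2\ell+5)\varepsilon$.*

*Proof.* Fix $j$ and choose $u\in S_j$ uniformly, independently of the thresholds. By Lemma 4, $\mathbf E[F_j]$ is at most the probability that one of (A), (B) and (C) fails.

Condition (A) cannot fail if $|S_j|\le2\ell$. Otherwise it fails with probability $(1-2\ell/|S_j|)^{|S_j|}\le\mathrm e^{-2\ell}\le n^{-2}$.

For (B), note that ties have probability zero, so by symmetry the pair $(u,s_j)$ is uniform on $S_j\times S_j$. A pair violating (B) contributes at least $1/(4|S_j|^2)$ to $b_j$. There are thus at most $4b_j|S_j|^2$ such pairs, and (B) fails with probability at most $4b_j$.

For (C), we have $\Pr[t_v\le y]\le4\ell y$ for every $y\ge0$. Taking a union bound over $v\notin S_j$ and averaging over $u$, we see that (C) fails with probability at most $4\ell a_j$.

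Summing over $j$, and using $k\le n$ and Lemma 2, we obtain

$$\mathbf E\Big[\sum_j F_j\Big]\le\sum_j\left(n^{-2}+4b_j+4\ell a_j\right)\le\frac1n+4\varepsilon+2\ell\varepsilon\le(2\ell+5)\varepsilon.\qquad\square$$

### 3.4 Proof of the Main Result

*Proof (of Theorem 1).*

**Number of Rounds.** Only the Averaging phase communicates, and it lasts $T=O(\log n/\lambda_{k+1})$ rounds.

**Clustering Guarantee.** Statement 1 follows from Lemma 5, since $\log n\le\ell$. By Lemma 6 and Markov's inequality, with probability at least $0.95$,

$$\max_j F_j\le\sum_j F_j\le20(2\ell+5)\varepsilon=o\!\left(\frac1{\log n}\right).$$

This proves statement 2, with $v=s_j$.

**Communication Cost.** A node is active with probability at most $4\ell/d$. By Markov's inequality, with probability at least $0.95$ there are at most $80\ell n/d$ active nodes. In one round, each of the $nd/2$ edges carries $O(1)$ words per active node. The total number of words is then

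$$O\!\left(T\cdot nd\cdot\frac{\ell n}d\right)=O\!\left(\frac{n^2\log^2n}{\lambda_{k+1}}\right).$$

This proves statement 3. Moreover, the events in statements 2 and 3 hold together with probability at least $0.9$. □

We close with two remarks on the model. Neither is needed for Theorem 1.

*Remark 7 (Word size).* Like [7, 11], we have counted a number as one word. Words of $O(\log n)$ bits are enough. The least positive normalised Laplacian eigenvalue of a connected graph is at least the reciprocal of its diameter times its volume [2, Lemma 1.9]. Applied to each component, this gives $\lambda_{k+1}\ge n^{-3}$, so $T=\mathrm{poly}(n)$.

Take a multiple $N=\mathrm{poly}(n)$ of $4\ell d$ with $N\ge\ell Tn^3$. Round the thresholds up, and the results of (2) down, to multiples of $1/N$. The active nodes are unchanged, and since $P$ is stochastic the final values lie in $[p(u,v)-T/N,\,p(u,v)]$. Ties among rounded thresholds have probability $O(1/n)$. In their absence, Lemma 4 still holds once (B) is strengthened to $p(u,s_j)\ge3/(4|S_j|)$. This replaces $4b_j$ by $16b_j$ in Lemma 6, and $4\ell^2$ by $16\ell^2$ in (3). In a cluster $S$ with $|S|\le\ell$ ties do no harm, because the proof of Lemma 5 then shows that every node of $S$ has candidate set exactly $S$.

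*Remark 8 (Almost regular networks).* It is noted in [7] that regularity can be relaxed to $d_{\max}\le c\,d_{\min}$ for a constant $c$. The same holds here, with the usual definitions of $\mathcal L_G$ and of $\phi_G(S)=|\partial(S)|/\mathrm{vol}(S)$. After one round in which neighbours exchange degrees, use the symmetric stochastic matrix $P$ with $P(u,w)=1/(2\max\{d_u,d_w\})$ on edges and the remaining mass on the diagonal. Activate $v$ if $t_v\le c/d_v$.

The matrix $\mathcal L'=2(I-P)$ is a Laplacian with edge weights in $[1/d_{\max},1/d_{\min}]$ and spectrum in $[0,2]$. Hence $\langle\mathbf 1_S,\mathcal L'\mathbf 1_S\rangle\le c\rho|S|$ for every cluster $S$, and $\lambda_{k+1}(\mathcal L')\ge\lambda_{k+1}/c$ by the Courant–Fischer theorem. So Lemma 2 holds for $T\ge2c\ell/\lambda_{k+1}$ and $\varepsilon=ckT\rho+1/n$. The proof of Lemma 3 gives $\mathrm{vol}(S)\le2|S|^2$, which yields both of its conclusions with $d_{\min}$ in place of $d$. The rest of the proof changes only in its constants.
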